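\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[compress]{cite}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Counter-Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
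\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\thn}{\mathbin{\vartriangleright}}
\newcommand{\cothn}{\mathbin{\blacktriangleright}}
\newcommand{\VR}{V_{\mathrm{R}}}
\newcommand{\VA}{V_{\mathrm{A}}}
\newcommand{\VRA}{V_{\mathrm{RA}}}

\title{\LARGE \bf
Which Finite-Horizon Value Decompositions Survive an Adversary?\\
A One-Player Test for Monotone Tasks and\\ a Complete Calculus for Untimed Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Hamilton-Jacobi Reachability (HJR) handles a composite task by decomposing its value function into simpler ones.
Some decompositions remain exact when an adversary is added and others do not, and recent work asked which rules survive.
We give two answers for continuous-time, finite-horizon games.
First, a finite decomposition whose payoffs are monotone and Lipschitz in freely chosen target and obstacle functions is exact in all two-player games if and only if it is exact in two scalar families of one-player systems, one without a disturbance and one without a controller.
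The first family alone guarantees a lower bound against every adversary.
Second, for untimed temporal logic, with value functions nested to any depth but not negated, every valid rule follows from two switching laws and reasoning about single signals.
An algorithm returns either a derivation or a game in which the rule fails.
We obtain necessary and sufficient conditions for the choice and sequencing rules, and we illustrate the results on dosing specifications.
\end{abstract}

\section{INTRODUCTION}
Hamilton-Jacobi Reachability (HJR) measures the feasibility of a control task by the value of a differential game against a disturbance.
For the reach, avoid, and reach-avoid tasks, this value can be computed from a partial differential equation \cite{Mitchell,Margellos,Fisac}.
A larger task can be handled with the same solvers if its value function decomposes into these basic ones.
Without a disturbance, and in discrete time, there is now an algebra of such decompositions for a wide range of temporal logic tasks \cite{ICLR,RSS,So}.

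Much less is known with an adversary.
Hirsch, Sharpless, and Herbert \cite{HSH} proved that the decompositions of the reach-always-avoid and reach-reach tasks stay exact.
They also showed that the rule of choosing the better of two alternatives can fail, and they asked which rules of the one-player algebra hold in games.
Later work established a decomposition at a fixed time \cite{GRA} and a sequencing rule under a monotonicity hypothesis, with a counter-example when the hypothesis is dropped \cite{HSH2}.
These results treat particular rules, each by its own construction of strategies.

The counter-examples in \cite{HSH} and \cite{HSH2} have something in common: both use the system $\dot{\bx} = \bd$, which is scalar and has no controller.
We show that this is a general phenomenon.
For a finite, monotone decomposition, any overestimate of the true value is already visible in a scalar system with only a controller, and any underestimate is visible in a scalar system with only a disturbance.
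Such a decomposition can therefore be certified without considering a two-player game.

This test has limits.
It can fail for rules that exploit the relation between a predicate and its negation, and for rules with several value functions on each side.
For untimed temporal logic we cover these rules as well.
The proofs in \cite{HSH} splice two control signals in one direction and two adversary strategies in the other.
We state each construction as a law, and we prove that no further game-theoretic law is needed.

Reductions from two players to one are known for the existence of positional strategies on finite graphs \cite{GZ}, which is a different question from ours.
The fact that restricting one player can only help the other in nested objectives is familiar from alternating simulation \cite{AHKV}.
For discrete-time games, the logic ATL has a complete axiomatization \cite{GvD}, and ATL$^*$ is decidable \cite{Schewe}.
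Those results do not determine the rules of differential games.
For instance, the avoid value satisfies $\VA[|p|] = \max\{0, \VA[p], \VA[-p]\}$ in continuous time but not in discrete time.
Differential game logic has a relatively complete calculus for hybrid games whose dynamics are written into the formula \cite{Platzer}, whereas our rules quantify over all dynamics.

\textbf{Contributions:} for continuous-time, finite-horizon games, (i) we reduce the validity of finite decompositions with monotone Lipschitz payoffs, timed or untimed, to scalar one-player systems, (ii) we determine exactly when the choice and sequencing rules are valid for such payoffs, and (iii) we give a sound and complete calculus and a decision procedure for rules between nested, unnegated value functions of untimed temporal logic tasks.

\textbf{Structure:} Section \ref{sec:setup} fixes the setting.
Section \ref{sec:rules} defines the rules and the calculus.
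Section \ref{sec:theory} states the theorems, and Section \ref{sec:examples} applies them to dosing specifications.
The proofs of the theorems are in the appendix.

\section{HJR Setup and Background}\label{sec:setup}

\begin{notation}
Bold letters denote trajectories and input signals.
We write $\wedge$ for minimum and $\vee$ for maximum.
Vectors and signals are compared componentwise, and distances between signals are measured in the supremum norm over times and components.
\end{notation}

\subsection{Setup}
Fix a final time $T > 0$.
A \emph{system} is an equation
\begin{equation*}
\dot{\bx}(\tau) = f(\bx(\tau),\bu(\tau),\bd(\tau),\tau)
\end{equation*}
in some $\R^n$, with $\bu(\tau) \in \cU$ and $\bd(\tau) \in \cD$, under the hypotheses used in \cite{HSH}.

\begin{assumption}
The sets $\cU$ and $\cD$ are nonempty compact subsets of Euclidean spaces.
The map $f$ is continuous.
It has at most linear growth and is locally Lipschitz in $x$, both uniformly in $(u,d,\tau)$.
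\end{assumption}

\begin{definition}[Non-Anticipativity \cite{EK}]
A \textbf{strategy} at time $t$ is a map $\sigma$ from measurable control signals on $[t,T)$ to measurable disturbance signals such that, for every $s$, controls that agree a.e.\ on $[t,s)$ have images that agree a.e.\ on $[t,s)$.
\end{definition}

Let $\bx_{x,t}^{\bu,\sigma}$ be the trajectory from $(x,t)$ under $\bu$ and $\sigma[\bu]$.
The \emph{value} of a bounded payoff $J$ on these trajectories is
\begin{equation*}
V[J](x,t) := \inf_\sigma \sup_{\bu} J\big(\bx_{x,t}^{\bu,\sigma}\big).
\end{equation*}
At $t = T$ it is the payoff of the one-point trajectory.
We do not assume the Isaacs condition.

A \emph{game} is a system together with continuous functions $p_1,\dots,p_k : \R^n \times [0,T] \to \R$, called \emph{predicates}.
Target and obstacle functions are predicates.

\subsection{Tasks and their values}

\begin{definition}[Monotone Task]\label{def:task}
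A \textbf{monotone task} is a continuous map $(y,t) \mapsto \Phi_t(y)$ from $C([0,T];\R^m) \times [0,T]$ to $\R$ such that $\Phi_t(y)$ depends only on $y|_{[t,T]}$, is nondecreasing in $y$, and is Lipschitz in $y$ uniformly in $t$.
It is \textbf{untimed} if $\Phi_t(y \circ \rho) = \Phi_{\rho(t)}(y)$ for all increasing homeomorphisms $\rho$ of $[0,T]$.
\end{definition}

Given continuous functions $a_1,\dots,a_m$ of $(x,t)$, we write $V[\Phi](a_1,\dots,a_m)$ for the value function of the payoff $\Phi_t(y)$, where $y_i(\tau) = a_i(\bx(\tau),\tau)$.
This function is again continuous (see the appendix).
The payoffs
\begin{equation*}
\max_{[t,T]} r, \qquad \min_{[t,T]} q, \qquad \max_{s \in [t,T]} \Big( r(s) \wedge \min_{[t,s]} q \Big)
\end{equation*}
are untimed monotone tasks, with value functions $\VR[r]$, $\VA[q]$, and $\VRA[r,q]$.
Definition \ref{def:task} also covers integrals of predicates, discounted payoffs, and the robustness metric \cite{DM} of every negation-free signal temporal logic formula, with the endpoints of its time windows capped at $T$.

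\section{Composite Tasks: Decompositions and Rules}\label{sec:rules}

\subsection{Decompositions}
A \emph{value expression} is either a predicate symbol or $V[\Psi](b_1,\dots,b_m)$, where $\Psi$ is a monotone task and the $b_i$ are value expressions.
Pointwise minima and maxima are included, since $\Psi_t(y)$ may depend on $y(t)$ alone.
Thus a value expression describes a finite, acyclic sequence of value computations.

A \emph{decomposition} of a monotone task $\Phi$ is an identity
\begin{equation*}
V[\Phi](p_1,\dots,p_k) = b,
\end{equation*}
where $b$ is a value expression.
We abbreviate its left side to $V[\Phi]$.
For example, \cite{HSH} decomposes the reach-always-avoid task with $b = \VRA[r \wedge \VA[q], q]$.

An identity or inequality \emph{holds in a system} if it is true at every $(x,t)$ for every choice of predicates.
It is \emph{valid} if it holds in every system.

\subsection{Temporal logic rules}\label{sec:language}
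For our second theorem we use a formal language in which predicates may be negated.
Here predicates take values in $[-1,1]$.
Nothing is lost, because $\tanh$ commutes with all the operations below, with $\pm 1$ standing for $\pm\infty$.
\begin{itemize}
\item A \textbf{basic term} is a \emph{literal} $p_i$ or $-p_i$, or is $V[\ph]$ for a path term $\ph$.
\item A \textbf{state term} is built from basic terms and the constants $-1,0,1$ with $\wedge$ and $\vee$.
\item A \textbf{path term} is built from state terms with $\wedge$, $\vee$, and two binary operators $\thn$ and $\cothn$.
\end{itemize}
The \emph{arguments} of a path term are the basic terms that occur in it outside every $V$.

A \emph{signal} $y$ is defined on a totally ordered set with a first and a last element.
At each element it gives a number in $[-1,1]$ to each basic term under consideration.
A state term is evaluated at the first element, and
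\begin{align*}
(\ph \thn \psi)(y) &:= \sup_\tau \big( \ph(y_{\le \tau}) \wedge \psi(y_{\ge \tau}) \big),\\
(\ph \cothn \psi)(y) &:= \inf_\tau \big( \ph(y_{\le \tau}) \vee \psi(y_{\ge \tau}) \big).
\end{align*}
The first operator, ``$\ph$ and then $\psi$,'' is the chop of interval temporal logic \cite{HMM}, and the second is its dual.
In a game, $V[\ph](x,t)$ is the value of the payoff $\ph(y)$, where $y$ records the arguments of $\ph$ along the trajectory on $[t,T]$.

Put $\F\ph := 1 \thn \ph$ and $\G\ph := (-1) \cothn \ph$.
Then the reach, avoid, and reach-avoid payoffs are $\F r$, $\G q$, and $\G q \thn r$.
The until operator between arbitrary path terms is definable (see the remark after Lemma \ref{lem:factor}), and a negation of a $V$-free term can be pushed down to the literals.
Hence the robustness metric of every untimed signal temporal logic formula is a path term.

A \emph{rule} is an inequality $a \le b$ between state terms, and an identity is a pair of rules.
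Note that value functions may be nested freely but are never negated.

\subsection{The calculus}
An \emph{assignment} gives a number in $[-1,1]$ to each basic term occurring, at any level, in the rules at hand.
The only constraint is that $p_i$ and $-p_i$ receive opposite numbers.
An assignment is \emph{terminal} if it gives each $V[\chi]$ the number obtained by evaluating $\chi$ on that assignment, viewed as a one-point signal.

Let $H$ denote a finite set of rules that have already been derived.
The calculus has three parts.

\textbf{(L) Lattice reasoning.}
We have $V[1] = 1$ and $V[-1] = -1$.
Derive $a \le b$ if every assignment satisfying $H$ satisfies it.

\textbf{(T) Trajectory comparison.}
Derive $a \wedge V[\ph] \le b \vee V[\psi]$ if $(a \wedge \ph)(y) \le (b \vee \psi)(y)$ for every continuous signal $y$ on $[0,1]$ whose values are assignments satisfying $H$ and whose last value is terminal.

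\textbf{(S) Switching laws.}
For all path terms $\chi,\ph,\psi$,
\begin{align}
V\big[\chi \vee (\ph \thn V[\psi])\big] &\le V\big[\chi \vee (\ph \thn \psi)\big], \tag{S1}\\
V\big[\chi \wedge (\ph \cothn \psi)\big] &\le V\big[\chi \wedge (\ph \cothn V[\psi])\big]. \tag{S2}
\end{align}

The conditions in (L) and (T) involve neither dynamics nor strategies.
Law (S1) expresses that the controller can change to a policy for $\psi$ once $\psi$ can be enforced.
Law (S2) expresses that the adversary can change to a strategy against $\psi$ once $\psi$ is needed and can be prevented.

\subsection{One-player vs.\ two-player distinction}
A statement can hold for each player alone and still fail when both are present.
The next two examples mark the limits of a one-player test.
In both, $v[g]$ is the value function of the terminal payoff $g(\bx(T),T)$.

\begin{example}\label{ex:neg}
Consider $v[|p|] = 0 \vee v[p] \vee v[-p]$.
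With only a controller this is immediate.
With only a disturbance it holds because the reachable set is connected, so the possible final values of $p$ form an interval.
Now let $p = x$ on the line, and start at $0$.
Let the adversary first move the state by any amount in $[-1,1]$, and let the controller do the same afterwards.
The left side is $1$ and the right side is $0$.
\end{example}

\begin{example}\label{ex:two}
Consider
\begin{equation*}
v[p_1 \vee p_2] \wedge v[p_3] \wedge v[p_4] \le v[p_1] \vee v[p_2] \vee v[p_3 \wedge p_4].
\end{equation*}
This holds with only a controller, since then $v$ commutes with $\vee$, and with only a disturbance, since then $v$ commutes with $\wedge$.
Take $\dot{\bx}_1 = \bu$, $\dot{\bx}_2 = \bd$, $\cU = \cD = [-1,1]$, $T = 1$, and $p = (1 + x_2, 1 - x_2, x_1, -x_1)$.
At the origin at time $0$, the left side is $1$ and the right side is $0$.
\end{example}

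\section{Theoretical Results}\label{sec:theory}

For $\lambda \ge 0$, define two scalar systems with inputs in $[-1,1]$:
\begin{equation*}
\mathrm{C}_\lambda:\ \dot{\bx} = \lambda \bx + \bu, \qquad \mathrm{D}_\lambda:\ \dot{\bx} = \lambda \bx + \bd.
\end{equation*}

\begin{theorem}[One-Player Test]\label{thm:transfer}
Let $\Phi$ be a monotone task of the predicates, and let $b$ be a value expression.
\begin{enumerate}
\item[(i)] $b \le V[\Phi]$ is valid iff it holds in every $\mathrm{C}_\lambda$.
\item[(ii)] $V[\Phi] \le b$ is valid iff it holds in every $\mathrm{D}_\lambda$.
\end{enumerate}
Hence $V[\Phi] = b$ is valid iff it holds in both families.

More precisely, the supremum of $b - V[\Phi]$ over all games and initial points is unchanged if the system is required to be some $\mathrm{C}_\lambda$.
The same is true of $V[\Phi] - b$ and the systems $\mathrm{D}_\lambda$.
If $\Phi$ and all tasks in $b$ are untimed, then $\lambda = 0$ suffices throughout.
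\end{theorem}
\begin{proof}
See appendix.
\end{proof}

By (i), a decomposition of this kind that is exact without a disturbance is conservative in every game.
A positive computed value then certifies the task, even if the decomposition is no longer exact.
By (ii), exactness is a question about infima over disturbance signals.
Moreover, the worst error of an approximate decomposition is no larger with two players than with one.

We next settle two basic one-player rules.
The \emph{choice rule} for monotone tasks $\Phi$ and $\Psi$ of the predicates is
\begin{equation}\label{eq:choice}
V[\Phi \vee \Psi] = V[\Phi] \vee V[\Psi].
\end{equation}
For the second rule, let $q$ be one of the predicates passed to $\Psi$, and let $r$ be an additional predicate.
Write $y_q$ and $y_r$ for the corresponding components of $y$, and put
\begin{equation*}
\Theta_t(y) := \max_{s \in [t,T]} \Big( y_r(s) \wedge \min_{[t,s]} y_q \wedge \Psi_s(y) \Big).
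\end{equation*}
The \emph{sequencing rule} is
\begin{equation}\label{eq:seq}
V[\Theta] = \VRA\big[r \wedge V[\Psi], q\big].
\end{equation}

\begin{corollary}\label{cor:rules}
In \eqref{eq:choice} and \eqref{eq:seq}, the inequality $\ge$ is always valid.
The choice rule is valid iff
\begin{equation}\label{eq:choice-cond}
\Phi_t(y) \wedge \Psi_t(y') \le \Psi_t(y) \vee \Phi_t(y')
\end{equation}
for all $t$ and all continuous $y,y'$ with $y(t) = y'(t)$.
The sequencing rule is valid iff
\begin{equation}\label{eq:seq-cond}
\Psi_t(y') \wedge \min_{[t,s]} y_q \wedge \Psi_s(y) \le \Psi_t(y)
\end{equation}
for all such $t,y,y'$ and all $s \in [t,T]$.
\end{corollary}
\begin{proof}
See appendix.
\end{proof}

The counter-example of \cite{HSH} is one violation of \eqref{eq:choice-cond}.
Deleting the factor $\Psi_t(y')$ from \eqref{eq:seq-cond} gives the sufficient condition of \cite[Theorem 1]{HSH2}, imposed on all signals.
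That condition is therefore also necessary, except where the present value $y(t)$ itself caps the score of $\Psi$.

We now turn to general rules, which include those in Counter-Examples \ref{ex:neg} and \ref{ex:two}.

\begin{theorem}[Completeness]\label{thm:complete}
A rule in the language of Section \ref{sec:language} is valid iff it is derivable from (L), (T), (S1), and (S2).
There is an algorithm that, given such a rule, returns either a derivation or a game in which the rule fails.
This game has dynamics $\dot{\bx} = B(\tau)\bu + C(\tau)\bd$.
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

Within this language, Theorem \ref{thm:complete} fully answers the question of \cite{HSH}.
Given any untimed specification and any proposed finite nesting of reach, avoid, and reach-avoid computations, one can decide whether the two agree for all dynamics.

\section{Applications to Optimal Dosing}\label{sec:examples}
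The following examples concern specifications, so their positive conclusions apply to any pharmacokinetic model satisfying our assumption.
In both, $q$ is the margin to a toxic concentration.

\subsection{Example 1: Loading followed by maintenance}
Suppose a regimen must reach a loading target $r$ without toxicity and then keep a therapeutic margin $p$ positive for a time $\Delta > 0$.
This is the task $\Theta$ with $\Psi_t(y) = \min_{[t,(t+\Delta)\wedge T]} y_p$.
By Corollary \ref{cor:rules}, the right side of \eqref{eq:seq} never overstates the value of the regimen.

It can understate it.
Let $y' \equiv 1$, and let $y$ equal $y'$ except for a brief dip of $y_p$ to $-1$ soon after time $0$.
Then \eqref{eq:seq-cond} fails for $t = 0$ and any $s$ after the dip.
Informally, the rule gives no credit for a second attempt after an interrupted maintenance period.

\subsection{Example 2: Therapy with a rescue option}
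Suppose a regimen is acceptable if it attains a therapeutic goal $r_1$ and is never toxic, or if it reaches a rescue state $r_2$:
\begin{equation*}
\ph_1 := \F r_2 \vee (\F r_1 \wedge \G q).
\end{equation*}
The choice rule is invalid here, and the two alternatives do not share a constraint as in \cite[Theorem 2]{HSH2}.
We obtain an exact decomposition from the calculus.

Consider any path term $\ph$, put $v := V[\ph]$, and let $r,q,R,Q$ be state terms.
Suppose that $\G q \thn \ph \le \ph \le \F r \cothn \ph$ on all signals, that $v \le R$ on terminal assignments, and that we have derived
\begin{equation}\label{eq:env}
r \wedge v \le R \le v \le Q \le q \vee v.
\end{equation}
We claim that $v = \VRA[R,Q]$.
On continuous signals that satisfy \eqref{eq:env} and have a terminal last value,
\begin{equation*}
v \wedge (\F r \cothn v) \le \G Q \thn R \le v \vee (\G q \thn v).
\end{equation*}
To see the first inequality, let $c$ be its left side and stop at the first time that $r \ge c$, or at the end if there is none.
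Up to that time $Q \ge v \ge c$, and at that time $R \ge c$.
For the second, let $c$ be its left side and stop at the first time that $v \ge c$.
Before that time $Q \ge c > v$, so $q \ge c$.
Now (T) and the switching laws give $v \le V[\F r \cothn v]$ and $V[\G q \thn v] \le v$, and the claim follows by (T) and (L).

Let $\ph_2 := \F r_2 \vee \G q$ and $Q := q \vee \VR[r_2]$.
Apply the claim to $\ph_2$ with $r = r_2$ and to $\ph_1$ with $r = r_1 \vee r_2$, taking for $R$ the targets displayed below.
In each case \eqref{eq:env} follows directly from (T) and (L).
We obtain
\begin{align*}
V[\ph_2] &= \VRA\big[r_2 \vee \VA[q],\ Q\big],\\
V[\ph_1] &= \VRA\big[r_2 \vee (r_1 \wedge V[\ph_2]),\ Q\big].
\end{align*}
Thus four standard HJR computations give the exact adversarial value.

\section{Conclusions}
On a finite horizon, the validity of a finite monotone decomposition is determined by two scalar one-player families.
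For untimed temporal logic with unnegated value functions, the two switching laws generate all valid rules, and validity is decidable.
Our results do not cover infinite horizons or decompositions defined by cyclic fixed-point equations.
We have not determined the complexity of the decision problem, and the algorithm given here is not meant to be efficient.
Extending Theorem \ref{thm:complete} to timed operators is a natural next question.

\appendix

We begin with dynamic programming at a stopping time.
The proof is the splicing argument of \cite{ES,HSH}.
A \emph{stopping time} assigns to each trajectory $\bx$ from $(x,t)$ a time $\theta(\bx) \in [t,T]$, in such a way that $\theta(\bx') = \theta(\bx)$ whenever $\bx' = \bx$ on $[t,\theta(\bx)]$.
Let $J^\theta(\bx)$ be the value, from $(\bx(\theta),\theta)$, of the payoff $J$ with the history $\bx|_{[t,\theta]}$ held fixed.

\begin{lemma}\label{lem:dpp}
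For bounded $J$, we have $V[J](x,t) = V[J^\theta](x,t)$.
\end{lemma}
\begin{proof}
($\le$) Take an $\ep$-optimal strategy $\sigma_0$ for $J^\theta$.
For each stopped history that ends before $T$, take an $\ep$-optimal strategy for the remaining game.
Follow $\sigma_0$ until $\theta$, and then follow the strategy of the stopped history.
If two controls agree a.e.\ on $[t,s)$, their trajectories under $\sigma_0$ agree on $[t,s]$.
So either both stopping times exceed $s$, or the stopped histories coincide.
The combined strategy is thus non-anticipative, and it holds $J$ to at most $V[J^\theta] + 2\ep$.

($\ge$) Given $\sigma$, choose a control whose trajectory has $J^\theta \ge V[J^\theta] - \ep$.
Fixing this control before $\theta$ turns $\sigma$ into a strategy for the remaining game.
Some continuation of the control then gives $J \ge V[J^\theta] - 2\ep$.
\end{proof}

Value expressions and state terms are continuous, by induction.
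Indeed, the trajectories from a bounded set of initial points, extended as constants to the left, lie in a compact set of paths.
On this set the payoff is uniformly continuous in the path and the initial time.
(For path terms this follows from (F1) and (F2) below.)
Gronwall's inequality gives continuity in $x$, uniformly in $t$.
Lemma \ref{lem:dpp} with a constant stopping time then gives continuity in $t$.

\subsection{The one-player test}
Fix a system and an initial point $(x_0,t_0)$ with $t_0 < T$.
Put $h := (T - t_0)/N$ and $t_j := t_0 + jh$, and choose finite $1/N$-nets $\cU_N \subset \cU$ and $\cD_N \subset \cD$.
In each step of the \emph{finite game}, the controller picks an element of $\cU_N$, the adversary then picks an element of $\cD_N$, and both are held for time $h$.
A \emph{node} is a point $(x,t_j)$ on a play.
Let $V^N$ denote the value of the finite game.
Both players have optimal strategies in it, by backward induction.
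The next lemma uses the extremal shift method of \cite{KS}.

\begin{lemma}\label{lem:finite}
There are $\delta_N \to 0$ with the following property.
Let $J$ be a bounded payoff on the trajectories from a node, with $|J(\bx) - J(\bx')| \le \eta$ whenever $\|\bx - \bx'\| \le \delta_N$.
Then $|V^N[J] - V[J]| \le \eta$ at that node.
\end{lemma}
\begin{proof}
All trajectories from $(x_0,t_0)$ stay in a ball on which $f$ is bounded, uniformly continuous, and $L$-Lipschitz in $x$.
We couple two trajectories $\bx$ and $\bx'$ from the node.
At time $t_j$, put $\zeta_j := \bx(t_j) - \bx'(t_j)$ and
\begin{equation*}
H_j := \max_{u \in \cU_N} \min_{d \in \cD_N} \zeta_j \cdot f(\bx(t_j),u,d,t_j).
\end{equation*}
Let $u^*$ attain the maximum.
For $u \in \cU$, let $d^*(u)$ attain the minimum at the net point nearest to $u$, with ties broken in a fixed order.
On the next step, drive $\bx$ by $(\bu,d^*(\bu))$ and $\bx'$ by $(u^*,\bd)$, where $\bu$ and $\bd$ are arbitrary.
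Then
\begin{equation*}
\zeta_j \cdot \dot{\bx} \le H_j + o(1), \quad \zeta_j \cdot \dot{\bx}' \ge H_j - L|\zeta_j|^2 - o(1),
\end{equation*}
with errors that tend to zero uniformly as $N \to \infty$.
Hence $|\zeta_{j+1}|^2 \le (1 + 2Lh)|\zeta_j|^2 + h\,o(1)$.
It follows that $\|\bx - \bx'\| \le \delta_N$ for some $\delta_N \to 0$.

($V \le V^N + \eta$) Let $\bx$ be the actual trajectory.
Let $\bx'$ be a simulated play in which the adversary's optimal finite strategy answers the moves $u^*$.
The replies $d^*$ form a non-anticipative strategy, and $J(\bx) \le J(\bx') + \eta \le V^N[J] + \eta$.

($V \ge V^N - \eta$) Given $\sigma$, let $\bx'$ be the actual trajectory under the controls $u^*$.
It is well defined step by step, because $\sigma$ is non-anticipative.
Let $\bx$ be the play of the controller's optimal finite strategy against the replies $d^*$.
Then $J(\bx') \ge J(\bx) - \eta \ge V^N[J] - \eta$.
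\end{proof}

Fixing one player's strategy leaves a finite tree of plays.
We now embed such a tree in a scalar system, in such a way that the remaining player gains almost nothing by moving between branches.

\begin{lemma}\label{lem:scalar}
Let $y_\omega \in C([t_0,T];\R^k)$ for $\omega \in \{1,\dots,M\}^N$.
Suppose that for $0 \le j < N$, the signals $y_\omega$ and $y_{\omega'}$ differ by at most $\eta$ on $[t_0,t_{j+1}]$ whenever $\omega$ and $\omega'$ share their first $j$ entries.
Then there are $\lambda > 0$, predicates $p'$ for $\mathrm{C}_\lambda$, and trajectories $\bz_\omega$ from $(0,t_0)$ such that:
\begin{enumerate}
\item[(a)] $\bz_\omega = \bz_{\omega'}$ on $[t_0,t_j]$ if $\omega$ and $\omega'$ share their first $j$ entries;
\item[(b)] $p' \ge y_\omega$ along $\bz_\omega$;
\item[(c)] along each trajectory from $(0,t_0)$, we have $p' \le y_\omega + \eta$ for a single $\omega$ at all times.
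\end{enumerate}
The same holds for $\mathrm{D}_\lambda$, with $p' \le y_\omega$ in (b) and $p' \ge y_\omega - \eta$ in (c).
\end{lemma}
\begin{proof}
Choose $\lambda$ with $e^{\lambda h} - 1 \ge 6M$.
We work in the coordinate $z = e^{-\lambda \tau}x$, in which $\dot{\bz} = e^{-\lambda\tau}\bu$.
After time $t_j$, a trajectory travels a distance of at most $R_j := e^{-\lambda t_j}/\lambda$.
Let $\bz_\omega$ use the input $\omega_j/M$ on $[t_{j-1},t_j)$, so that (a) holds.
If $\omega$ and $\omega'$ first differ in entry $j$, then
\begin{equation}\label{eq:gap}
|\bz_\omega(t_j) - \bz_{\omega'}(t_j)| \ge (e^{\lambda h} - 1)R_j/M \ge 6R_j.
\end{equation}
Choose $\kappa$ so that $\kappa R_N$ exceeds the difference between any two values of components of the signals $y_\omega$.
Put
\begin{equation*}
p'_i(z,\tau) := \max_\omega \big( y_{\omega,i}(\tau) - \kappa|z - \bz_\omega(\tau)| \big),
\end{equation*}
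extended as a constant in $\tau$ for $\tau < t_0$.
Then (b) holds.

For (c), call a trajectory $\bz$ \emph{near} $\omega$ at time $\tau$ if $|\bz(\tau) - \bz_\omega(\tau)| \le R_N$.
Suppose $\bz$ is near $\omega$ at one time in $[t_j,T]$ and near $\omega'$ at the same or another such time.
For each $i \le j$, the triangle inequality gives $|\bz_\omega(t_i) - \bz_{\omega'}(t_i)| \le 3R_i + 2R_N \le 5R_i$.
By \eqref{eq:gap}, $\omega$ and $\omega'$ share their first $j$ entries.

Now take the last time at which $\bz$ is near some index, and let $\omega$ be such an index.
This time exists, because nearness is a closed condition and holds at $t_0$.
Consider the term of an index $\omega'$ in $p'_i(\bz(\tau),\tau)$.
If $\bz$ is not near $\omega'$ at $\tau$, this term is at most $y_{\omega,i}(\tau)$ by the choice of $\kappa$.
Otherwise $\omega'$ and $\omega$ share their first $j$ entries, where $t_j$ is the last grid time not exceeding $\tau$.
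The term is then at most $y_{\omega,i}(\tau) + \eta$.
This proves (c).

For $\mathrm{D}_\lambda$, use $\min_\omega (y_{\omega,i} + \kappa|z - \bz_\omega|)$ instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Fix a game, a point $(x_0,t_0)$, and $\ep > 0$.
We construct a game on some $\mathrm{C}_\lambda$, whose values we mark with primes, such that
\begin{equation}\label{eq:sandwich}
\begin{aligned}
V'[\Phi](0,t_0) &\le V[\Phi](x_0,t_0) + \ep,\\
b'(0,t_0) &\ge b(x_0,t_0) - \ep.
\end{aligned}
\end{equation}
If $t_0 = T$, constant predicates suffice, so let $t_0 < T$.

Let $\Lambda$ be a common Lipschitz constant of the tasks involved, and let $\eta > 0$.
Consider the finitely many expressions $e = V[\Psi](e_1,\dots,e_m)$ that occur in $b$ or equal $V[\Phi]$.
Write $J^e_\tau(\bx)$ for $\Psi_\tau$ applied to $e_1,\dots,e_m$ along $\bx$.
By Lemma \ref{lem:finite} and uniform continuity, we can choose $N$ with two properties.
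First, $|V^N[J^e_{t_j}] - e| \le \eta$ at every node $(x,t_j)$.
Second, along every trajectory from $(x_0,t_0)$, each predicate, each $e$, and each map $\tau \mapsto J^e_\tau(\bx)$ varies by at most $\eta$ on each step.

Fix an optimal adversary strategy for $\Phi$ in the finite game.
Index the plays $\bx_\omega$ consistent with it by the controller's moves $\omega \in \{1,\dots,|\cU_N|\}^N$.
Let $y_\omega$ record the predicates along $\bx_\omega$.
Apply Lemma \ref{lem:scalar} with $2\eta$ in place of $\eta$.
Every $\omega$ has $\Phi_{t_0}(y_\omega) \le V[\Phi](x_0,t_0) + \eta$, so (c) and monotonicity give
\begin{equation*}
V'[\Phi](0,t_0) \le V[\Phi](x_0,t_0) + (1 + 2\Lambda)\eta.
\end{equation*}

Next we show that each subexpression $e$ of $b$ satisfies
\begin{equation}\label{eq:inner}
e'(\bz_\omega(\tau),\tau) \ge e(\bx_\omega(\tau),\tau) - c_e\eta
\end{equation}
for all $\omega$ and $\tau$, where $c_e$ depends only on $e$ and $\Lambda$.
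For a predicate this is (b), with $c_e = 0$.
Let $e = V[\Psi](e_1,\dots,e_m)$, let $c := \max_i c_{e_i}$, and let $\tau \in [t_{j-1},t_j]$.
Let the controller follow $\omega$ for $j$ steps and then play optimally for $J^e_{t_j}$.
Against the fixed adversary strategy this produces a play $\bx_{\omega'}$ with
\begin{equation*}
J^e_{t_j}(\bx_{\omega'}) \ge e(\bx_\omega(t_j),t_j) - \eta.
\end{equation*}
By (a), the controller of $\mathrm{C}_\lambda$ can follow $\bz_{\omega'}$ from $(\bz_\omega(\tau),\tau)$.
The induction hypothesis therefore gives
\begin{align*}
e'(\bz_\omega(\tau),\tau) &\ge J^e_\tau(\bx_{\omega'}) - \Lambda c\eta\\
&\ge e(\bx_\omega(\tau),\tau) - (3 + \Lambda c)\eta.
\end{align*}
This proves \eqref{eq:inner}, and small $\eta$ gives \eqref{eq:sandwich}.

For $\mathrm{D}_\lambda$, fix instead an optimal controller strategy for $\Phi$, and index the plays by the adversary's moves.
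Lemma \ref{lem:finite} is two-sided, and values in $\mathrm{D}_\lambda$ are infima over trajectories.
The same argument thus gives $V'[\Phi] \ge V[\Phi] - \ep$ and $b' \le b + \ep$ at the initial points.
The statements about suprema follow, and they imply (i) and (ii).

Finally, in the variables $z = e^{-\lambda\tau}x$ and $s = (1 - e^{-\lambda\tau})/\lambda$, either system becomes an integrator.
Scaling $z$ and $s$ by a common factor restores the horizon $T$.
Untimed tasks are unaffected by this change of time, so for them $\lambda = 0$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rules}]
With only a controller, $\ge$ is clear in \eqref{eq:choice}.
It holds in \eqref{eq:seq} because a trajectory can be continued near-optimally for $\Psi$ from any time.
By Theorem \ref{thm:transfer}, both inequalities are valid, and it remains to study $\le$ with only a disturbance.

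\emph{Sufficiency.}
If $V[\Phi \vee \Psi] > c > V[\Phi] \vee V[\Psi]$ at $(x,t)$, then there are trajectories from $(x,t)$ whose signals satisfy $\Psi_t(y) < c$ and $\Phi_t(y') < c$.
Necessarily $\Phi_t(y) > c$ and $\Psi_t(y') > c$, which violates \eqref{eq:choice-cond}.

Now assume \eqref{eq:seq-cond}, and let $c$ exceed the right side of \eqref{eq:seq} at $(x,t)$.
Choose a trajectory, with predicate signal $y$, on which the reach-avoid payoff in \eqref{eq:seq} is below $c$.
We need a trajectory with $\Theta_t < c$, so suppose $\Theta_t(y) \ge c$.
Let $s$ be the first time at which the minimum in $\Theta_t(y)$ is at least $c$.
At that point $V[\Psi] < c$.
We can therefore change the trajectory after $s$ to obtain a signal $\bar y$ with $\Psi_s(\bar y) < c$.

Suppose the minimum in $\Theta_t(\bar y)$ is at least $c$ at a time $\tau$.
If $\tau \ge s$, then \eqref{eq:seq-cond} gives
\begin{equation*}
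\Psi_s(\bar y) \ge \Psi_s(y) \wedge \min_{[s,\tau]} \bar y_q \wedge \Psi_\tau(\bar y) \ge c,
\end{equation*}
a contradiction.
If $\tau < s$, it gives
\begin{equation*}
\Psi_\tau(y) \ge \Psi_\tau(\bar y) \wedge \min_{[\tau,s]} y_q \wedge \Psi_s(y) \ge c,
\end{equation*}
contradicting the choice of $s$.
Hence $\Theta_t(\bar y) < c$.

\emph{Necessity.}
Let $t,y,y'$ violate one of the conditions, and let $c$ lie strictly between its two sides.
Then $t < T$.
We apply Lemma \ref{lem:scalar} for $\mathrm{D}_\lambda$ with $t_0 = t$ and $M = 2$, letting $y_\omega$ be $y$ or $y'$ according to the second entry of $\omega$.
Since $y(t) = y'(t)$, the hypothesis holds for any $\eta > 0$ once $N$ is large.

For the choice rule, (b) gives $V[\Phi] \vee V[\Psi] < c$ at $(0,t)$, while (c) gives $V[\Phi \vee \Psi] > c$ for small $\eta$.

For the sequencing rule we have $s > t$.
Take $N$ so large that $t_2 < s$ and $\Psi_\tau(y) < c$ for $\tau \in [t,t_1]$.
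Before applying the lemma, give both signals an $r$-component that falls from $c + 1$ at $t$ to $c - 1$ at $t_1$ and stays there until $t_2$.
In $y'$ it remains $c - 1$, and in $y$ it returns to $c + 1$ at time $s$.
Then $\Theta_t$ exceeds $c$ on both signals, by a margin independent of $N$.
By (c), $V[\Theta](0,t) > c$ for small $\eta$.
Now follow a trajectory $\bz_\omega$ with $y_\omega = y'$.
After $t_1$ we have $r < c$, by (b).
Up to $t_1$ we have $V[\Psi] < c$, by (a) and (b), because a branch carrying $y$ is still available.
So the right side of \eqref{eq:seq} is below $c$.
\end{proof}

\subsection{Path terms}
Write $yy'$ for the signal $y$ followed by $y'$, on the disjoint union of their domains.
A vector is regarded as a one-point signal.
We use three facts.

\textbf{(F1)} $\ph(y)$ is nondecreasing and $1$-Lipschitz in $y$.

\textbf{(F2)} $\ph(y \circ \rho) = \ph(y)$ for every nondecreasing surjection $\rho$ onto the domain of $y$.
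In particular, repeating a point has no effect.

\textbf{(F3)} Suppose $y_1$ has first value $Y$, is nonincreasing, and stays above the first value of $y_2$.
Then $\ph(y_0y_1y_2) = \ph(y_0Yy_2)$, where $y_0$ may be absent.
The same holds with the order reversed.

Facts (F1) and (F2) follow by induction on $\ph$.
For (F3), bound $y_1$ above by the constant $Y$, and bound it below by replacing all its values after the first by the first value of $y_2$.
By (F2), both bounds give $\ph(y_0Yy_2)$.

A \emph{word} is a finite signal with entries in $\{0,1\}$.
A path term is \emph{true} on a word if its value there is $1$, and \emph{false} otherwise.
The next lemma is a form of the composition method for linear orders \cite{Shelah}.

\begin{lemma}\label{lem:factor}
For each path term $\ph$, one can compute a finite set $\cL(\ph) \supset \{\ph,1,-1\}$ of path terms, using only arguments of $\ph$, with the following property.
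Each $\chi \in \cL(\ph)$ has finitely many triples of path terms $(\alpha_K,\gamma_K,\beta_K)$, using only arguments of $\chi$ and with $\beta_K \in \cL(\ph)$, such that
\begin{equation}\label{eq:factor}
\begin{aligned}
\chi(yy') &= \max_K \big( \alpha_K(y) \wedge \beta_K(y') \big)\\
&= \min_K \big( \gamma_K(y) \vee \beta_K(y') \big)
\end{aligned}
\end{equation}
for all signals $y,y'$.
Each word $w$ has an index $K(w)$ for which $\alpha_K$ is true and $\gamma_K$ is false on $w$.
\end{lemma}
\begin{proof}
We construct a finite set of \emph{generators} such that $\ph$ is a $\wedge/\vee$ combination of them.
We require that, for each generator $\chi$, the number $\chi(yy')$ is a $\wedge/\vee$ combination of numbers $\alpha(y)$ and $\beta(y')$.
Here each $\beta$ must be a generator, and $\alpha$ and $\beta$ may use only arguments of $\chi$.

This suffices.
Let $\cL(\ph)$ consist of $\ph$ and all disjunctive normal forms over the generators, without repetitions.
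For $\chi \in \cL(\ph)$, distributivity gives $\chi(yy') = \max_{i \in I} (\alpha_i(y) \wedge \beta_i(y'))$, where each $\beta_i$ is a conjunction of generators.
For $K \subset I$, put
\begin{equation*}
\alpha_K := \bigwedge_{i \in K} \alpha_i, \quad \gamma_K := \bigvee_{i \notin K} \alpha_i, \quad \beta_K := \bigvee_{i \in K} \beta_i.
\end{equation*}
Distributivity gives \eqref{eq:factor}, and we take $K(w) := \{i : \alpha_i \text{ is true on } w\}$.

A basic term or constant is its own generator.
For $\ph \wedge \psi$ and $\ph \vee \psi$, take the union of the two sets of generators.
For $\ph \thn \psi$, take the generators of $\psi$ and all $\chi \thn \psi$ with $\chi \in \cL(\ph)$.
The splitting point lies either in $y$ or in $y'$, so
\begin{align*}
(\chi \thn \psi)(yy') = {}&\max_K \big( (\chi \thn \alpha^\psi_K)(y) \wedge \beta^\psi_K(y') \big)\\
&\vee \max_K \big( \alpha^\chi_K(y) \wedge (\beta^\chi_K \thn \psi)(y') \big),
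\end{align*}
which has the required form.
For $\cothn$, argue dually with the second line of \eqref{eq:factor}.
\end{proof}

We write $\chi/w := \beta_{K(w)}$ for the task that remains of $\chi$ after the word $w$.
By \eqref{eq:factor},
\begin{equation}\label{eq:residual}
0 \vee \chi(wy) = 0 \vee (\chi/w)(y) \quad \text{for all signals } y.
\end{equation}

We remark that \eqref{eq:factor} and (F2) give
\begin{equation*}
\inf_{s \le \tau} \chi(y_{\ge s}) = \min_K \big( (\G\gamma_K)(y_{\le\tau}) \vee \beta_K(y_{\ge\tau}) \big).
\end{equation*}
After distributing, this expresses ``$\chi$ until $\psi$'' as a finite disjunction of terms $\alpha \thn (\beta \wedge \psi)$.

\subsection{Gluing games}\label{sec:glue}
Literals have \emph{depth} $0$.
The depth of $V[\ph]$ is one more than the largest depth of an argument of $\ph$, and is $1$ if there are none.
Fix a finite set $\cB$ of basic terms that contains all literals and, with each $V[\ph]$, the arguments of $\ph$.

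In this subsection, every value of a term is replaced by its positive part.
This operation commutes with infima and suprema, so terms remain monotone in the literals.
Multiplying the predicates by a number in $[0,1]$ now lowers both $p_i$ and $-p_i$, and hence lowers every term.

A \emph{model} $\cM$ is a game with an initial point $(x_0,t_0)$, where $t_0 < T$, and with dynamics $\dot{\bx} = B(\tau)\bu + C(\tau)\bd$.
We require $B$ and $C$ to be continuous and to vanish outside $[t_0,T]$.
By (F2), a model can be moved to any time interval by an affine change of time.
Write $a(\cM)$ for the value of $a$ at the initial point, $Y(\cM)$ for the vector $(a(\cM))_{a \in \cB}$, and $\ell(\cM)$ for the literal part of that vector.
For a finite signal $w$, possibly absent, write $V[\ph \mid w]$ for the value of the payoff $y \mapsto \ph(wy)$.

\begin{lemma}\label{lem:glue}
Let $A$ be the vector of literal values determined by some predicate values in $\{-1,0,1\}^k$, and let $\cM_1,\dots,\cM_m$ be models.

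If $\ell(\cM_i) \le A$ for all $i$, there is a model $\cM$, their \textbf{join}, with $\ell(\cM) = A$, with $Y(\cM) \ge Y(\cM_i)$ for all $i$, and with
\begin{equation*}
V[\ph](\cM) = \max_i V[\ph \mid Y(\cM)](\cM_i) \quad \text{for } V[\ph] \in \cB.
\end{equation*}

If $\ell(\cM_i) \ge A$ for all $i$, there is a model $\cM$, their \textbf{meet}, with $\ell(\cM) = A$, with $Y(\cM) \le Y(\cM_i)$ for all $i$, and satisfying the same formula with $\min$ in place of $\max$.
\end{lemma}
\begin{proof}
\emph{Monotone phases.}
Suppose that from a point $(x,t)$ until a time $t'$, the adversary has no influence on the state and all literals are nonincreasing along all trajectories.
We claim that every term in $\cB$ is nonincreasing along these trajectories, and that
\begin{equation}\label{eq:phase}
V[\ph \mid w](x,t) = \sup_{x'} V[\ph \mid wY](x',t').
\end{equation}
Here $Y$ is the vector of values at $(x,t)$, and $x'$ ranges over the states reachable at time $t'$.

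We use induction on depth.
If the arguments of $\ph$ are nonincreasing, then Lemma \ref{lem:dpp} and (F3) give \eqref{eq:phase} at $(x,t)$ and at every later point of these trajectories up to $t'$.
As that point advances, the relevant entries of $Y$ decrease and the reachable set shrinks.
So $V[\ph]$ is nonincreasing too, which proves the claim.
The dual claim, with an infimum, holds if the controller has no influence and the literals are nondecreasing.

\emph{Equalizing the initial predicates.}
Precede $\cM_i$ by a phase in which the state is frozen and the predicates move linearly from the values defining $A$ to those of $\cM_i$.
The literals move monotonically during this phase.
The resulting model $\cM_i'$ has $\ell(\cM_i') = A$ and
\begin{equation*}
V[\ph \mid w](\cM_i') = V[\ph \mid wY(\cM_i')](\cM_i).
\end{equation*}
Also $Y(\cM_i') \ge Y(\cM_i)$ for a join, and $Y(\cM_i') \le Y(\cM_i)$ for a meet.
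By (F3), a join or meet of the $\cM_i'$ is then a join or meet of the $\cM_i$.
So we may assume that $\ell(\cM_i) = A$ for all $i$.

\emph{Construction.}
Run the $\cM_i$ side by side on $[0,1]$, with separate states $x_i$, separate inputs, and predicates $p^i$.
Start at time $-3$, and add a scalar state $s$ with initial value $1$.
During $[-3,-2]$, one player can steer $s$ to any point of $[1,m]$.
This player is the controller for a join and the adversary for a meet.
For a meet only, the controller can move $s$ during $[-2,-1]$ by any amount in $[-\frac12,\frac12]$.
At all other times $s$ is frozen.
These motions are produced by additional inputs with continuous gains supported in the stated intervals.

Up to time $-1$, the predicates have the values defining $A$.
On $[0,1]$ they equal
\begin{equation*}
\sum_i g_i(s)\,p^i(x_i,\tau), \qquad g_i(s) := 0 \vee (1 - 2|s - i|).
\end{equation*}
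On $[-1,0]$ they are interpolated linearly in time, so the literals are nonincreasing there along trajectories from the initial point.

If $|s - i| \le \frac12$, the game from time $0$ is $\cM_i$ with its predicates multiplied by $g_i(s)$, together with irrelevant states and inputs.
The latter do not change any value: a strategy can be extended by ignoring them, and restricted by fixing the irrelevant controls.
Thus every $V[\ph \mid w]$ at time $0$ is at most its value in $\cM_i$, with equality if $s = i$.
For a join, the claim on monotone phases, applied on $[-3,0]$, now proves the lemma.

For a meet, let $P_s$ be the point reached at time $-2$ when the adversary has chosen $s$, and let $i$ be an integer nearest to $s$.
Apply the claim on $[-2,0]$.
The controller can move to $i$, so $Y(P_s) \ge Y(\cM_i)$.
By \eqref{eq:phase}, (F1), and (F2),
\begin{equation}\label{eq:meet}
V[\ph \mid w](P_s) \ge V[\ph \mid w](\cM_i).
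\end{equation}
If $s = i$, the controller cannot leave $[i - \frac12, i + \frac12]$, so \eqref{eq:phase} gives $V[\ph \mid w](P_i) = V[\ph \mid wY(P_i)](\cM_i)$.
Induction on depth and (F2) then show that $Y(P_i) = Y(\cM_i)$ and that \eqref{eq:meet} is an equality for $s = i$.
The dual claim on $[-3,-2]$ completes the proof.
\end{proof}

\subsection{Soundness, completeness, and decidability}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
\emph{Step 1: soundness.}
Soundness of (L) is clear.
Along any trajectory of a game, the basic terms form a continuous signal that satisfies every valid rule and has a terminal last value.
Since $a$ and $b$ depend only on the initial point, taking $\inf\sup$ proves (T).

For (S1), let $c$ be less than the left side at $(x,t)$, and let $J$ be the payoff $\chi \vee (\ph \thn \psi)$.
Let $\theta$ be the first time $\tau$ with
\begin{equation*}
\ph(y_{\le\tau}) \wedge V[\psi](\bx(\tau),\tau) \ge c,
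\end{equation*}
and let $\theta = T$ if there is none.
The expression is continuous in $\tau$, so $\theta$ is a stopping time.
If such a $\tau$ exists, then $J^\theta \ge \ph(y_{\le\theta}) \wedge V[\psi](\bx(\theta),\theta) \ge c$.
If none exists and $\chi \vee (\ph \thn V[\psi]) > c$, then $\chi > c$, so $J^\theta = J > c$.
Against each strategy, some control achieves $\chi \vee (\ph \thn V[\psi]) > c$.
Hence $V[J] = V[J^\theta] \ge c$, by Lemma \ref{lem:dpp}.

For (S2), let $c$ exceed the right side, let $J$ be the payoff $\chi \wedge (\ph \cothn \psi)$, and stop when $\ph(y_{\le\tau}) \vee V[\psi] \le c$.
In the same way, $J^\theta \le c$ whenever $\chi \wedge (\ph \cothn V[\psi]) < c$.
Some strategy enforces the latter inequality, so $V[J] \le c$.

\emph{Step 2: reduction to a finite problem.}
By (L), the rule $a \le b$ is equivalent to the pair $a \le b \vee 0$ and $a \wedge 0 \le b$.
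We treat the first.
The second is treated by the mirror image of the argument, in which the order is reversed, the players are exchanged, and negative parts replace positive parts.
The calculus is symmetric under this exchange.
So are the facts about games used in Section \ref{sec:glue}, namely Lemma \ref{lem:dpp}, monotonicity, and the irrelevance of unused inputs.

Let $\cB$ consist of all literals and all $V[\chi]$ with $\chi \in \cL(\ph)$, where either $\ph = 1$ or $V[\ph]$ occurs in the rule.
For each $V[\chi] \in \cB$, fix triples as in Lemma \ref{lem:factor}.
Then $V[\chi/w]$ belongs to $\cB$, and its depth is at most that of $V[\chi]$.
Define
\begin{align*}
\chi^\downarrow &:= \chi \wedge \bigwedge_K \big( \gamma_K \cothn V[\beta_K] \big),\\
\chi^\uparrow &:= \chi \vee \bigvee_K \big( \alpha_K \thn V[\beta_K] \big).
\end{align*}
These terms monitor the value of $\chi$ given the history, a quantity used for one-player policies in \cite{So}.
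The first asks that $\chi$ be achieved and remain enforceable throughout.
The second asks that it be achieved or become enforceable at some time.

By \eqref{eq:factor} and (F2), we have $\alpha_K \thn \beta_K \le \chi \le \gamma_K \cothn \beta_K$ on all signals.
Apply (S1) to one disjunct at a time and (S2) to one conjunct at a time, using (T) to reorder them.
This derives
\begin{equation}\label{eq:updown}
V[\chi^\uparrow] \le V[\chi] \le V[\chi^\downarrow].
\end{equation}

A \emph{letter} is a set $\Gamma \subset \cB$, identified with its indicator vector.
It is \emph{terminal} if it contains exactly those $V[\chi] \in \cB$ for which $\chi$ is true on the one-letter word $\Gamma$.
Put
\begin{equation*}
a_\Gamma := \bigwedge \Gamma, \qquad b_\Gamma := 0 \vee \bigvee (\cB \setminus \Gamma).
\end{equation*}
If an assignment satisfies $a_\Gamma \le b_\Gamma$, then for no $c \in (0,1)$ is $\Gamma$ the set of terms in $\cB$ with value above $c$.
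We therefore say that this rule \emph{excludes} $\Gamma$.

Let $\cS$ be a set of letters, and let $\Gamma \in \cS$, $V[\ph] \in \Gamma$, and $V[\psi] \in \cB \setminus \Gamma$.
A \emph{witness} for $(\Gamma,\ph,\psi)$ is a word $w_0 \cdots w_m$ over $\cS$ such that
\begin{itemize}
\item $w_0 = \Gamma$, and $w_m$ is terminal;
\item consecutive letters are comparable under inclusion;
\item $\ph^\downarrow$ is true and $\psi^\uparrow$ is false on the word.
\end{itemize}
Truth of a path term on a word is a first-order property of the word.
Hence the witnesses form an effectively given regular language \cite{Buchi}, and their existence is decidable.

\emph{Step 3: elimination.}
We eliminate letters in the manner of \cite{Pratt}.
Initially, $\cS$ consists of the letters that contain $V[1]$, omit $V[-1]$, and contain no pair $p_i,-p_i$.
As long as some triple $(\Gamma,\ph,\psi)$ has no witness, delete $\Gamma$ from $\cS$.
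We show that at every stage, the set $H$ of rules excluding the letters outside $\cS$ is derivable.
Initially this follows from (L).

Suppose $(\Gamma,\ph,\psi)$ has no witness.
We claim that (T) derives
\begin{equation}\label{eq:elim}
a_\Gamma \wedge V[\ph^\downarrow] \le b_\Gamma \vee V[\psi^\uparrow]
\end{equation}
from $H$.
If not, there are a signal $y$ as in (T) and numbers $c$ and $\eta > 0$ with
\begin{equation*}
(b_\Gamma \vee \psi^\uparrow)(y) < c - 3\eta, \quad c + 3\eta < (a_\Gamma \wedge \ph^\downarrow)(y).
\end{equation*}
In particular, $c \pm \eta \in (0,1)$.
Choose $0 = s_0 < \dots < s_m = 1$ so that $y$ varies by at most $\eta$ on each $[s_j,s_{j+1}]$.
Let $w_j$ be the set of terms in $\cB$ whose value at $s_j$ exceeds $c + (-1)^j\eta$.

Each $w_j$ lies in $\cS$, because $y(s_j)$ satisfies $H$.
Also $w_0 = \Gamma$, and $w_m$ is terminal because $y(1)$ is.
The alternating thresholds make each even-numbered letter a subset of its neighbors.
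Finally, let $\tilde y$ be the finite signal with values $y(s_j) - (-1)^j\eta$, clipped to $[-1,1]$.
As a step function it is within $2\eta$ of $y$.
By (F1) and (F2), $\ph^\downarrow(\tilde y) > c > \psi^\uparrow(\tilde y)$.
Thresholding $\tilde y$ at $c$ gives $w_0 \cdots w_m$, and thresholding commutes with finite minima and maxima.
So this word is a witness, a contradiction.

By \eqref{eq:updown}, \eqref{eq:elim}, and (L), we derive $a_\Gamma \le b_\Gamma$, as required.

From now on, $\cS$ is the final set, in which every triple has a witness.
We record one consequence.

$(*)$ Let $\Gamma \in \cS$ and $V[\ph],V[\psi] \in \cB$.
If $\ph$ and $\psi$ are true on the same words beginning with $\Gamma$, then $\Gamma$ contains both of $V[\ph]$ and $V[\psi]$ or neither.

Indeed, a witness would distinguish the two terms.
In particular, \eqref{eq:residual} and (F2) show that $V[\chi] \in \Gamma$ iff $V[\chi/\Gamma] \in \Gamma$.

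\emph{Step 4: every surviving letter is realized by a game.}
We again take positive parts.
Call a model \emph{$\mu$-high} for $\Gamma$ if every term in $\Gamma$ of depth at most $\mu$ has value $1$.
Call it \emph{$\nu$-low} for $\Gamma$ if every term in $\cB \setminus \Gamma$ of depth at most $\nu$ has value $0$.
A join or meet \emph{at} $\Gamma$ is one for which $A$ is the literal part of $\Gamma$.
Such a model is $0$-high and $0$-low for $\Gamma$.

Let $\cM$ be a join of models $\cM_i$ at $\Gamma \in \cS$, and let $V[\chi] \in \cB$ have depth at most $\mu$.
By Lemma \ref{lem:glue}, (F1), and \eqref{eq:residual},
\begin{equation}\label{eq:step}
\begin{aligned}
V[\chi](\cM) &\ge \max_i V[\chi/\Gamma](\cM_i) && \text{if $(\mu{-}1)$-high,}\\
V[\chi](\cM) &\le \max_i V[\chi/\Gamma](\cM_i) && \text{if $(\mu{-}1)$-low,}
\end{aligned}
\end{equation}
where the conditions refer to $\cM$ and $\Gamma$.
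For a meet, the same holds with $\min$.
Using $(*)$ and induction on depth, we obtain the following.

$(**)$ A join at $\Gamma$ of models that are $\nu$-low for $\Gamma$ is $\nu$-low for $\Gamma$.
A meet at $\Gamma$ of models that are $\mu$-high for $\Gamma$ is $\mu$-high for $\Gamma$.

We claim that for all $\mu,\nu \ge 1$, each $\Gamma \in \cS$ has a model that is $\mu$-high and $\nu$-low for it.
We use induction on $\mu + \nu$.
The argument makes no use of the induction hypothesis when $\mu = \nu = 1$.

First fix one $V[\ph] \in \Gamma$ of depth at most $\mu$ and one $V[\psi] \in \cB \setminus \Gamma$ of depth at most $\nu$.
Let $w_0 \cdots w_m$ be a witness.
Put $\ph_0 := \ph$ and $\ph_{j+1} := \ph_j/w_j$, and define $\psi_j$ likewise.
Consider the conjunct of $\ph^\downarrow$ with index $K(w_0 \cdots w_j)$, split at position $j$.
It shows that $V[\ph/(w_0 \cdots w_j)] \in w_j$.
The corresponding disjunct of $\psi^\uparrow$ shows that $V[\psi/(w_0 \cdots w_j)] \notin w_j$.
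By \eqref{eq:residual}, (F2), and $(*)$,
\begin{equation}\label{eq:along}
V[\ph_j], V[\ph_{j+1}] \in w_j, \quad V[\psi_j], V[\psi_{j+1}] \notin w_j.
\end{equation}

Working backwards in $j$, we construct models $\cM_j$ that are $(\mu-1)$-high and $(\nu-1)$-low for $w_j$, and that satisfy
\begin{equation}\label{eq:pair}
V[\ph_j](\cM_j) = 1, \qquad V[\psi_j](\cM_j) = 0.
\end{equation}
For $\cM_m$, take zero dynamics and the constant predicates given by the literals of $w_m$.
Since $w_m$ is terminal, induction on depth gives $Y(\cM_m) = w_m$.
Then \eqref{eq:pair} follows from \eqref{eq:along}.

Suppose $w_{j+1} \subset w_j$.
If $\mu \ge 2$, the induction hypothesis gives a model $\cN$ that is $(\mu-1)$-high and $\nu$-low for $w_j$.
Let $\cM_j$ be the join of $\cM_{j+1}$ and $\cN$ at $w_j$, omitting $\cN$ if $\mu = 1$.
It is $(\mu-1)$-high, because $Y(\cM_j) \ge Y(\cN)$ when $\mu \ge 2$.
It is $(\nu-1)$-low by $(**)$, since $\cM_{j+1}$ is also $(\nu-1)$-low for the larger letter $w_j$.
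By \eqref{eq:along}, $V[\psi_{j+1}](\cN) = 0$.
The two lines of \eqref{eq:step} now give \eqref{eq:pair}.

Suppose instead that $w_{j+1} \supset w_j$.
Let $\cM_j$ be the meet at $w_j$ of $\cM_{j+1}$ and a model $\cN$ that is $\mu$-high and $(\nu-1)$-low for $w_j$, omitting $\cN$ if $\nu = 1$.
It is $(\nu-1)$-low by Lemma \ref{lem:glue} and $(\mu-1)$-high by $(**)$.
By \eqref{eq:along}, $V[\ph_{j+1}](\cN) = 1$, so \eqref{eq:step} again gives \eqref{eq:pair}.

Denote the resulting model $\cM_0$ by $\cM_{\ph,\psi}$.
It remains to combine these models.
For each $V[\ph] \in \Gamma$ of depth at most $\mu$, let $\cM_\ph$ be the meet at $\Gamma$ of the models $\cM_{\ph/\Gamma,\psi}$, over all $V[\psi] \in \cB \setminus \Gamma$ of depth at most $\nu$.
This family is nonempty, because $V[-1] \notin \Gamma$.
The model $\cM_\ph$ is $\nu$-low by Lemma \ref{lem:glue} and $(\mu-1)$-high by $(**)$.
By \eqref{eq:step}, $V[\ph](\cM_\ph) = 1$.
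Now take the join at $\Gamma$ of all the $\cM_\ph$, a nonempty family because $V[1] \in \Gamma$.
This join is $\mu$-high by Lemma \ref{lem:glue} and $\nu$-low by $(**)$.
The claim follows.
Taking $\mu$ and $\nu$ large gives a model $\cM$ with $Y(\cM) = \Gamma$.

\emph{Step 5: conclusion.}
If some $\Gamma \in \cS$ makes $a$ true and $b$ false, then Step 4 constructs a game in which $a = 1$ and $b \le 0$ at the initial point.
So the rule fails.

Suppose there is no such letter.
If an assignment satisfied $H$ and had $a > b \vee 0$, thresholding it between these two numbers would produce one.
Hence (L) derives $a \le b \vee 0$ from $H$, and $H$ is derivable by Step 3.

Each construction above is finite and effective, which gives the algorithm.
\end{proof}

\end{document}
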